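# An $O(\log n\log\log\log n)$ Approximation for the Directed Circular Arrangement Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of placing a weighted directed graph on $n$ evenly spaced points of a circle so as to minimize the weighted sum of the clockwise edge lengths. We give a randomized polynomial-time algorithm with approximation factor $O(\log n\log\log\log n)$, improving the $O(\log n\log\log n)$ factor of Naor and Schwartz. The same factor holds for their directed penalized linear arrangement problem, for all non-negative weights and penalties. Instead of rounding a relaxation, our algorithm repeatedly improves a given arrangement. Each step finds either a partition that is cheap relative to its progress, or a partition that separates or concentrates a noticeable part of the cost of an optimal arrangement. The main tool is a labeled random walk that can be turned into an ordered partition at any moment.

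## 1 Introduction

In the *directed circular arrangement* (DCA) problem we must assign the vertices of a directed graph to distinct, evenly spaced points of a circle. Each edge pays its weight times the clockwise distance from its tail to its head. The problem arises in periodic multicast scheduling and in ring networks [12, 13].

Liberatore [12] proved that DCA is NP-hard and gave an $\tilde O(\sqrt n)$-approximation. Naor and Schwartz [13] obtained $O(\log n\log\log n)$, and we know of no later improvement. They introduced the *directed penalized linear arrangement* (DPLA) problem, in which the vertices lie on a line, a forward edge pays for its length, and a backward edge pays a fixed penalty. They solved it by region growing in a family of spreading metrics.

The factor $\log\log n$ comes from Seymour's recursion [15], which is also the basis of [6, 7]. For linear arrangement, the $O(\log n\log\log n)$ bound of [6] was improved to $O(\log n)$ [14] and then to $O(\sqrt{\log n}\log\log n)$ [5, 8]. Anand [1] recently obtained $O(\log n)$ for min-max layout problems, including minimum storage on acyclic graphs. These results do not cover edges that may be reversed for a penalty.

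There are two obstacles to improving DPLA. First, it contains the directed feedback edge set problem, whose best published factor is still $O(\log n\log\log n)$ [7, 15]. The same loss appears in directed low-diameter decompositions [4]. Second, the price of cutting a forward edge depends on the size of the current subgraph. An argument that handles the penalties must therefore also control the lengths, at every level of the recursion.

## 2 Our Results

**Main Theorem.** *For DCA and DPLA, with non-negative rational weights and penalties, there are randomized polynomial-time algorithms that return, with probability at least $1/2$, an arrangement of cost $O(\log n\log\log\log n)$ times the optimum.*

Repetition raises the success probability. As a special case, the theorem gives this factor for the directed feedback edge set problem. The result is asymptotic: the hidden constant and the exponent of the running time are large.

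Seymour's recursion pays $O(\log\log n)$ per unit of entropy of each partition. We look for partitions that pay only $O(\log\log\log n)$. When we find none, we construct a very cheap *test* partition. The test either separates a noticeable part of the optimal cost or concentrates it in a few cells. Neither can happen often, so after a small number of tests little mass remains outside singleton cells. This argument compares with an integral optimum and gives no bound on the integrality gap of the linear program of [13].

Several ingredients come from earlier work. Charging cuts to entropy is Seymour's idea [15]. Entropy as a measure of the mixing of flows appears in the cut-matching game [10, 3]. We round labels by the threshold method of Kleinberg and Tardos [11], and we use a minimum cut with a linear term as in Andersen and Lang [2]. Lemma 7 is an energy increment argument of the kind used in regularity lemmas [9]. To our knowledge, the tracked walks of Section 5.1 and the tests built from them are new.

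## 3 Preliminaries

The input is a directed graph $G=(V,E)$ on $n$ vertices, without loops or parallel edges, with weights $w\ge0$. An *arrangement* is a bijection $f:V\to\{1,\dots,n\}$. In DCA the edge $(u,v)$ costs $w(u,v)\,((f(v)-f(u))\bmod n)$. In DPLA with penalties $p,q\ge 0$, it costs $q\,w(u,v)(f(v)-f(u))$ if $f(u)<f(v)$, and $p\,w(u,v)$ otherwise.

Let $k=100$, and let $t>0$ be a sufficiently small absolute constant with $1/t$ an integer. Put
$$L=\ln\ln n,\qquad C=2002\,t^{-1}\ln L,\qquad \varepsilon=L^{-1000}.$$
We assume that $n$ exceeds an absolute constant, since smaller instances can be solved by enumeration. Then $Ce^{-Ct/2}\le\varepsilon$ and $\varepsilon\ln n\ge1$. These parameters stay fixed when we pass to subsets of $V$. Hidden constants may depend on $t$, except in the expression $O(t)$.

We describe the algorithms over the reals. Working with polynomially many bits introduces only exponentially small errors. We write $H$ for entropy and $I$ for mutual information, both in nats.

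**Definition 1.** A *network* $(A,c,\mu)$ consists of a set $A$ of at most $n$ vertices, capacities $0\le c_{uv}\le n^{O(1)}$, and a probability measure $\mu$ on $A$ with $\mu(v)\ge n^{-O(1)}$. A *split* $R$ is an ordered partition of $A$ into *cells*. Its *cost* is the sum of $c_{uv}$ over the pairs in which the cell of $v$ precedes the cell of $u$. Its entropy is $H(R)=\sum_{B\in R}\mu(B)\ln(1/\mu(B))$.

A function $\xi:A\to[0,1]$ induces weights $\zeta_{uv}=c_{uv}(\xi(u)-\xi(v))_+$. Let $\zeta(B)$ be the total weight of the pairs inside $B$. The *excess* of a partition is
$$\operatorname{exc}_\zeta(R)=\zeta(A)-\sum_{B\in R}\min\{\zeta(B),\mu(B)\}.$$
It equals the weight of the separated pairs plus $\sum_B(\zeta(B)-\mu(B))_+$. Hence it is non-decreasing in the weights, and adding weight raises it by at most the amount added.

For $\chi:A\to\{0,1\}$, let $\operatorname{err}(R)$ be the measure of the vertices at which $\chi$ differs from its majority value in their cell.

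**Lemma 1.** *Let $R$ be a random partition with labeled cells, where labels may repeat. Let $X\sim\mu$ be independent of $R$, and let $Y$ be the label of the cell of $X$.*

*(a) $I(Y;X)\le \mathbb E H(R)$.*

*(b) $\mathbb E\operatorname{err}(R)\le\Pr[g(Y)\ne\chi(X)]$ for every function $g$.*

*(c) The total variation distance between the law of $(Y,X)$ and the product of its marginals is at most the probability that two independent samples of $\mu$ lie in different cells.*

*(d) Conversely, given any law of $(Y,X)$ with $X\sim\mu$, let each vertex $v$ independently draw a label from the law of $Y$ given $X=v$, and group equal labels. The resulting partition satisfies (b) and has expected entropy at most $H(Y)$.*

*Proof.* For (a), $I(Y;X)\le I(Y,R;X)=H(Y\mid R)\le\mathbb EH(R)$. Part (b) holds because $g(Y)$ is constant on each cell. For (c), let $Y'$ be the label of a second sample. Then $(Y',X)$ has the product law, and it equals $(Y,X)$ when the two samples share a cell. In (d), the cell labeled $y$ has expected measure $\Pr[Y=y]$, and entropy is concave. ∎

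## 4 An Approximation Algorithm for Directed Circular Arrangement

We solve DPLA with $q=1$ and $p=n$, and close the line into a circle. The analysis uses the random cutting point that [13] applies to undirected arrangements.

**Theorem 2.** *An $\alpha$-approximation for DPLA gives a $2\alpha$-approximation for DCA.*

*Proof.* Closing the line preserves the length of each forward edge and gives each backward edge length less than $n$. So the cost does not increase.

Conversely, cut an optimal circular arrangement at a uniformly random gap. An edge of length $\ell$ becomes backward with probability $\ell/n$, and then pays $n$ per unit of weight. Otherwise it pays $\ell$. Thus $OPT_{DPLA}\le2\,OPT_{DCA}$. ∎

## 5 Directed Penalized Linear Arrangement

Sections 5.1 and 5.2 deal with an arbitrary network. Section 5.3 applies them to subgraphs of $G$, and Section 5.4 gives the algorithm.

### 5.1 Tracked Walks

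#### 5.1.1 Adding a Label

Fix a network. Choose $\beta=n^{-O(1)}$ so that $n\beta(1+\sum c_{uv})\le1/(2n)$. Then choose a much smaller $\tau=n^{-O(1)}$ that divides $t$. All times are multiples of $\tau$, and all walks last for time $O(L)$.

Consider a random label $\Lambda=(\Lambda_1,\dots,\Lambda_r)$ of *depth* $r\le3$, each coordinate taking at most $n$ values, together with random vertices $X_s$, $s\in[s_0,s_1]$. For a label value $\ell$ put
$$\lambda_j(\ell,s,v)=\Pr[\Lambda_j=\ell_j\mid\Lambda_{<j}=\ell_{<j},X_s=v],\qquad \omega^s_{uv}(\ell)=\prod_{j\le r}\frac{\lambda_j(\ell,s,u)+\lambda_j(\ell,s,v)}2 .$$
Note that $\sum_\ell\omega^s_{uv}(\ell)=1$.

**Definition 2.** Such a process is a *tracked walk of speed $k'$* if the following hold.

- (W1) Each $X_s$ has law $\mu$, and given $\Lambda$ the vertices form a Markov chain.
- (W2) Every $\lambda_j(\ell,s,v)$ is at least $\beta$.
- (W3) $\Pr[\Lambda=\ell,X_s=u,X_{s+\tau}=v]\le k'\tau c_{uv}\omega^s_{uv}(\ell)$ for $u\ne v$.
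- (W4) For each $s$ we can sample a split with labeled cells, called the *snapshot* $R_s$. The cell of $v$ has label $\ell$ with probability $\Pr[\Lambda=\ell\mid X_s=v]$. Two vertices $u,v$ share a cell labeled $\ell$ with probability at most $\omega^s_{uv}(\ell)$.

The *trivial walk* has depth $0$ and speed $0$. It never moves, and its snapshots have one cell.

**Lemma 3.** *Given a tracked walk on $[s_0,s_1]$ of depth at most $2$ and speed $k'\le k$, and a partition $P$, we can compute in polynomial time a tracked walk of speed $2k'+2$ with one more label coordinate $a$, such that:*

*(i) at each time, the joint law of the old label and the vertex is unchanged;*

*(ii) $a$ is the $P$-cell of $X_{s_0}$, except that with probability $|P|\beta\le1/n$ it is replaced by a uniformly random cell;*

*(iii) for $s<s_1$, the expected cost of the snapshot grows by at most $d_s$, where*
$$0\le d_s\le (I_s-I_{s+\tau})/\tau+1/n,\qquad I_s=I(a;X_s\mid\text{old label}),\qquad I_{s_0}\le H(P).$$

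*Proof.* Define $a$ by (ii). This gives (W2) at time $s_0$, and $I_{s_0}\le H(P)$.

Suppose the walk has been built up to time $s$. Fix a value $g$ of the old label, and let $M_g$ be its old transition matrix at this step. Write $\lambda_a(v)=\Pr[a\mid g,X_s=v]$ and $c^g_{uv}=c_{uv}\omega^s_{uv}(g)$. Solve the linear program
$$D_g=\max\sum_{a,u,v}J_a(u,v)\ln\frac{\lambda_a(u)}{\lambda_a(v)}$$
subject to $0\le J_a(u,v)\le c^g_{uv}(\lambda_a(u)-\beta)$ and to $\sum_aJ_a$ being a circulation. Given the label $(g,a)$, move from $u$ to $v\ne u$ with probability
$$M_g(u,v)+\tau J_a(u,v)/\Pr[g,a,X_s=u],$$
and stay at $u$ otherwise.

Since $\sum_aJ_a$ is a circulation, (i) and (W1) hold. For (W2), consider the surplus $\Pr[g,a,X_s=v]-\beta\Pr[g,X_s=v]\ge0$. The old transition leaves at least half of it at $v$, and the new flow removes at most a $\tau n^{O(1)}$ fraction of it. So it stays non-negative. The probability of seeing the label $(g,a)$ and a move from $u$ to $v$ is at most $(k'+1)\tau c^g_{uv}\lambda_a(u)$, which gives (W3).

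Up to a constant independent of $s$, the quantity $I_s$ equals $\sum_{g,a,v}\Pr[g,a,X_s=v]\ln\lambda_a(v)$. As a function of the joint probabilities, this sum has partial derivatives $\ln\lambda_a(v)$, and its second derivatives are $n^{O(1)}$ by (W2). The old transitions alone do not increase it, by the data processing inequality. Hence
$$I_{s+\tau}\le I_s-\tau\sum_gD_g+\tau^2n^{O(1)}.\tag{1}$$

It remains to build the snapshot. By duality there is a potential $y$, depending on $g$, such that $\psi_a(v)=\lambda_a(v)e^{y(v)}$ satisfies
$$D_g=\sum_{a,u,v}c^g_{uv}(\lambda_a(u)-\beta)\Big(\ln\frac{\psi_a(u)}{\psi_a(v)}\Big)_+ .$$
Repeatedly choose $a$ and $\theta\in(0,\max\psi]$ uniformly at random. The uncovered vertices with $\psi_a(v)\ge\theta$ form a new cell labeled $a$, placed in front of all earlier cells. Conditioning each round on covering a new vertex makes this a polynomial-time procedure.

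The vertex $v$ receives label $a$ with probability $\lambda_a(v)$. It precedes $u$ only if $u$ is covered first, which has probability at most
$$\frac{\sum_a(\psi_a(u)-\psi_a(v))_+}{\sum_a\psi_a(u)}\le n\beta+\sum_a(\lambda_a(u)-\beta)\Big(\ln\frac{\psi_a(u)}{\psi_a(v)}\Big)_+ .$$
Use this split, sampled independently, to subdivide every cell labeled $g$ in the old snapshot. Then (W4) holds. By (W4) for the old walk, the added expected cost is at most $d_s=\sum_gD_g+1/(2n)$. Now (1) gives (iii). ∎

We call this operation *tracking $P$ forward*. To *track $P$ backward*, we reverse time, all arcs and the order of all snapshots, apply the lemma, and reverse again. The new coordinate then records the cell of $X_{s_1}$. A reversal at most doubles the speed, since $\omega^s$ and $\omega^{s+\tau}$ agree within a factor of two. We use at most two forward trackings followed by one backward tracking, so every speed is at most $52\le k$.

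The bounds in (iii) telescope, and a single snapshot costs at most $n^{O(1)}$. This gives the following fact for either direction.

(∗) If a random time takes each value with probability at most $\tau/t$, then tracking $P$ adds at most $H(P)/t+1$ to the expected cost of the snapshot at that time.

#### 5.1.2 Drift and Decay

Fix $\xi:A\to[0,1]$ with induced weights $\zeta$, and a tracked walk of duration $\Delta=s_1-s_0$. Define
$$\operatorname{drop}(\ell)=\mathbb E\Big[\sum_s(\xi(X_s)-\xi(X_{s+\tau}))_+\ \Big|\ \Lambda=\ell\Big],\qquad \kappa_s(\ell)=\frac{\sum_{u,v}\zeta_{uv}\omega^s_{uv}(\ell)}{\Pr[\Lambda=\ell]} .$$
Let $\bar\kappa(\ell)$ be the average of $\kappa_s(\ell)$ over $s\in[s_0,s_1)$. The next lemma says that few labels descend quickly, unless the snapshots have a large excess.

**Lemma 4.** *We have $\operatorname{drop}(\ell)\le k\Delta\bar\kappa(\ell)$. For every $s$,*
$$\mathbb E\kappa_s(\Lambda)=\zeta(A)\qquad\text{and}\qquad\mathbb E(\kappa_s(\Lambda)-1)_+\le\mathbb E\operatorname{exc}_\zeta(R_s).$$

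*Proof.* The first claim follows from (W3), and the second from $\sum_\ell\omega^s_{uv}(\ell)=1$. The left side of the third equals
$$\zeta(A)-\sum_\ell\min\Big\{\sum_{u,v}\zeta_{uv}\omega^s_{uv}(\ell),\ \Pr[\Lambda=\ell]\Big\}.$$
By (W4), both arguments of the minimum are at least the expected sum of $\min\{\zeta(B),\mu(B)\}$ over the cells labeled $\ell$. ∎

**Lemma 5.** *Track $P$ forward from the trivial walk on $[0,\Delta]$, where $\Delta\ge t$. We can compute a time $s<\Delta$ such that*
$$\mathbb E\operatorname{cost}(R_s)\le\tfrac C2\,\mathbb EH(R_s)+Ce^{-C\Delta/2}H(P)+1/n .$$

*Proof.* Let $\eta=2e^{-C\Delta/2}H(P)\le H(P)$. By Lemmas 1(a) and 3, it suffices to find $s$ with $(I_s-I_{s+\tau})/\tau\le\frac C2(I_s+\eta)$. If there were no such time, we would have
$$\eta\le I_\Delta+\eta<e^{-C\Delta/2}(H(P)+\eta)\le\eta,$$
a contradiction. ∎

A *sharpening* of a network is the snapshot $Y$ that Lemma 5 gives for $\Delta=t$ and the partition into singletons. For every $\chi:A\to\{0,1\}$ with induced weights $\zeta$,
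$$\mathbb E\operatorname{cost}(Y)\le\tfrac C2\mathbb EH(Y)+2\varepsilon\ln n,\qquad \mathbb E\operatorname{err}(Y)\le2kt\,\zeta(A)+1/n.\tag{2}$$
For the second bound, predict $\chi$ by its value at the vertex named by the label. Since $X_0$ and $X_s$ have the same law, $\Pr[\chi(X_0)\ne\chi(X_s)]\le2\,\mathbb E\operatorname{drop}(\Lambda)$. Now apply Lemmas 1(b) and 4.

### 5.2 Testing a Network

The *gain* of a split is $(C\,H(R)-\operatorname{cost}(R))_+$. The following procedure either exposes a split of positive gain or produces a test. Put $T=\lceil L\rceil$, $N=600T/t$ and $h=\varepsilon\ln n$.

**PROBE**$(A,c,\mu)$

1. Let $P_0$ be a sharpening of the network.
2. Track $P_0$ forward from the trivial walk on $[0,T+2t]$, and call the label $\sigma$. Let $Q_*$ be the snapshot that Lemma 5 gives for $\Delta=T$.
3. For $i=0,\dots,N-1$:
   - (a) Choose $s_0\in[0,T)$ and $\Delta\in[t,2t)$ uniformly, and put $s_1=s_0+\Delta$. Choose $S\in[s_0,s_1)$ uniformly.
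   - (b) Restrict the walk of Step 2 to $[s_0,s_0+2t]$ and track $P_i$ forward, adding a coordinate $a$. Let $Q_i$ be the snapshot at time $s_1$.
   - (c) Restrict to $[s_0,s_1]$ and track $P_i$ backward, adding a coordinate $b$. Put $\Lambda=(\sigma,a,b)$, and let $R_i$ be the snapshot at time $S$.
   - (d) For each label $\ell$, let $Y_\ell$ be a sharpening of the network with measure $\Pr[X_S=\cdot\mid\Lambda=\ell]$ and capacities $c_{uv}\omega^S_{uv}(\ell)/\Pr[\Lambda=\ell]$. Subdivide each cell of $R_i$ labeled $\ell$ by $Y_\ell$, and call the result $R_i'$. Let $\rho$ denote the cell of $Y_\Lambda$ that contains $X_S$.
   - (e) With probability $1/18$, put $P_{i+1}=Q_i$. Otherwise choose $s\in\{s_0,s_1\}$ uniformly, and obtain $P_{i+1}$ from the law of $((\Lambda,\rho),X_s)$ by Lemma 1(d).
4. The *test* is $R_i$ for a uniformly random $i$. Replace it by the one-cell split if its cost exceeds $L^{200}h$.

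The *candidates* are $P_0$, $Q_*$ and all $Q_i$ and $R'_i$. The network is *settled* if their expected total gain is at most $1/n$.

Step 3(e) usually makes the partition more accurate and occasionally compresses it. We first show that the compressions keep the costs small.

**Lemma 6.** *In a settled network, $\Pr[\operatorname{cost}(R_i)>L^{200}h]=O(L^{-2})$ for every $i$.*

*Proof.* Put $H_i=H(P_i)$. Since the network is settled, (2) gives $\mathbb EH_0\le h$. Let $\mathbb E_i$ denote expectation conditioned on everything before iteration $i$. Let $y_i$ be $h+H_0$ plus the $\mathbb E_i$-expected gains of $Q_i$ and $R_i'$. Then $\mathbb Ey_i\le3h$.

Applying (∗) to each label coordinate gives
$$\mathbb E_i\operatorname{cost}(Q_i)\le H_i/t+O(y_i),\qquad \mathbb E_i\operatorname{cost}(R_i)\le2H_i/t+O(y_i).$$
Hence $\mathbb E_iH(Q_i)\le H_i/(Ct)+O(y_i)$.

Let $K=\mathbb E_iH(\rho\mid\Lambda)$, where the entropy is taken with the times and the splits $Y_\ell$ fixed. By (W4) and (2),
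$$\mathbb E_i\operatorname{cost}(R'_i)\le\mathbb E_i\operatorname{cost}(R_i)+CK/2+2h .$$
Also $H(\rho\mid\Lambda)=I(\rho;X_S\mid\Lambda)\le I(\Lambda,\rho;X_S)$. So Lemma 1(a) gives
$$CK\le C\,\mathbb E_iH(R_i')\le\mathbb E_i\operatorname{cost}(R'_i)+y_i .$$
Together these imply $K\le H_i+O(y_i)$. Since $H(\Lambda)\le H_0+2H_i+O(1)$, the second option of Step 3(e) has expected entropy at most $3H_i+O(y_i)$.

Let $\theta=1/100$. By concavity and subadditivity of $x^\theta$, and since $Ct$ is large,
$$\mathbb E_iH_{i+1}^\theta\le\Big(\tfrac{17}{18}3^\theta+\tfrac1{18}(Ct)^{-\theta}\Big)H_i^\theta+O(y_i^\theta)\le0.99H_i^\theta+O(y_i^\theta).$$
Therefore $\mathbb EH_i^\theta=O(h^\theta)$ and $\mathbb E\operatorname{cost}(R_i)^\theta=O(h^\theta)$. Markov's inequality completes the proof. ∎

**Lemma 7.** *Suppose the network is settled. Let $\chi:A\to\{0,1\}$ have mean in $[0.01,0.99]$, and let $\zeta$ be its induced weights. Then the test has cost at most $L^{-800}\ln n$ and expected excess at least $L^{-2}$.*

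*Proof.* The cost bound holds by construction. If $\zeta(A)>2$, every partition has excess at least $1$. So assume $\zeta(A)\le2$.

Let $x_i=\mathbb E\operatorname{exc}_\zeta(R_i)$. We show that $\sum_ix_i>t$. This suffices, because Lemma 6 then bounds the expected excess of the test from below by $t/N-O(L^{-2})\ge L^{-2}$.

Suppose instead that $\sum_ix_i\le t$. Let $\chi_i$ be the majority value of $\chi$ on the cells of $P_i$, viewed as a function of either cells or vertices. In iteration $i$, call a label *crossing* if $\chi_i(a)=1$ and $\chi_i(b)=0$. Let $\delta_i$ be the overall probability that $\Lambda$ is crossing. We derive contradictory bounds on $\sum_i\delta_i$.

*Upper bound.* Fix $P_i$ and the times. Consider predicting $\chi(X_{s_0})$ by $\chi_i(a)$, and $\chi(X_{s_1})$ by $\chi_i(b)$. Each prediction errs with probability at most $\operatorname{err}(P_i)+1/n$. Given a crossing label $\ell$, the two error probabilities add up to $1+D$, where
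$$D=\mathbb E[\chi(X_{s_1})-\chi(X_{s_0})\mid\Lambda=\ell].$$

Call $\ell$ *regular* if $\bar\kappa(\ell)\le2$ and $\kappa_S(\ell)\le2$. By Lemma 4, the overall probability that $\Lambda$ is not regular is at most $2x_i$. A regular label has $\operatorname{drop}(\ell)\le4kt$. By (2), its sharpening $Y_\ell$ has expected error at most $4kt+1/n$ in its own network.

For regular crossing labels, replace both predictions by the majority value of the cell $\rho$ in that network. The expected number of changes of $\chi$ along the walk, given $\ell$, is $D+2\operatorname{drop}(\ell)$. So the two new error probabilities add up, in expectation, to at most
$$2(4kt+1/n)+D+8kt\le D+1/2 .$$
This saves at least $1/2$ on each regular crossing label. By Lemma 1(d), the second option of Step 3(e) has expected error at most
$$\mathbb E\operatorname{err}(P_i)-\tfrac14(\delta_i-2x_i)+1/n .$$

For the first option, note that $a$ and $b$ have the same law, so $\Pr[\chi_i(a)\ne\chi_i(b)]=2\delta_i$. Predicting $\chi(X_{s_1})$ by $\chi_i(a)$ shows that
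$$\mathbb E\operatorname{err}(Q_i)\le\mathbb E\operatorname{err}(P_i)+2\delta_i+1/n .$$
Averaging the two options gives
$$\mathbb E\operatorname{err}(P_{i+1})\le\mathbb E\operatorname{err}(P_i)-\delta_i/8+x_i/2+1/n .$$
By (2), $\mathbb E\operatorname{err}(P_0)=O(t)$. Hence $\mathbb E\operatorname{err}(P_i)=O(t)$ for all $i$, and $\sum_i\delta_i=O(t)\le1$.

*Lower bound.* For the walk of Step 2, with $P_0$ and $P_i$ fixed, let
$$\Gamma(s)=\Pr[\chi_0(\sigma)=1,\ \chi_i(X_s)=1].$$
Tracking preserves the law of $(\sigma,X_s)$ at each time. So, given the times, $\Lambda$ is crossing with probability at least $\Gamma(s_0)-\Gamma(s_1)-2/n$. For fixed $\Delta$, the average of $\Gamma(s_0)-\Gamma(s_1)$ over $s_0$ telescopes to
$$\frac\tau T\sum_{0\le s<\Delta}\big(\Gamma(s)-\Gamma(T+s)\big).$$

Let $\alpha$ be the mean of $\chi$. For $s<2t$, Lemma 4 and the error bounds above give $\mathbb E\Gamma(s)\ge\alpha-O(t)$.

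Since the network is settled, Lemma 5 gives $\mathbb EH(Q_*)=o(1)$. By Lemma 3(iii), $I(\sigma;X_s)$ increases by at most $1/n$ per unit of time. With Lemma 1(a), this gives $\mathbb E\,I(\sigma;X_{T+s})=o(1)$. Pinsker's inequality now yields $\mathbb E\Gamma(T+s)\le\alpha^2+O(t)$.

As $\alpha-\alpha^2\ge0.0099$ and $t$ is small, we obtain $\delta_i\ge t/(300T)$ for every $i$. Thus $\sum_i\delta_i\ge2$, a contradiction. ∎

### 5.3 Choosing a Refinement

We return to DPLA. Fix a current arrangement $f$ of cost $Z>0$, and let $Z_v$ be the cost of the edges leaving $v$. Give each vertex the mass
$$\nu(v)=\frac{Z_v+Z/n}{16C\ln n}.$$
For the analysis, fix an optimal arrangement $f^*$. Let $z(U)$ be the cost in $f^*$ of the edges inside $U$.

For $U\subseteq V$, each edge $(u,v)$ inside $U$ contributes two arcs:

- an arc $(u,v)$ of capacity $\min\{Z,\,p\,w(u,v)\}$;
- an arc $(v,u)$ of capacity $\min\{Z,\,q|U|\,w(u,v)\}$.

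Adding the capacities of parallel arcs, and dividing all capacities and masses by $\nu(U)$, gives the *network of $U$*.

A *refinement* $F$ of $U$ is a sequence of splits, each applied to $U$ or to a cell produced earlier. Let $\operatorname{Cost}(F)$ be the sum of their costs, where each split uses the undivided capacities of the set it splits. With $B$ ranging over the final cells, put
$$\operatorname{Prog}(F)=\sum_B\nu(B)\ln\frac{|U|}{|B|},\qquad \operatorname{Exc}(F)=z(U)-\sum_B\min\{z(B),\nu(B)\}.$$
Progress is additive over the splits, and $\operatorname{Prog}(F)\ge\nu(U)H(F)$ by Gibbs' inequality. If $F$ is followed by refinements of its cells, the resulting excess is at least the sum of their excesses. If $z(U)>2\nu(U)$, every refinement has $\operatorname{Exc}\ge\nu(U)$. We call $F$ *cheap* if $\operatorname{Cost}(F)<2C\operatorname{Prog}(F)$.

To *search* a random experiment for a positive value of some quantity, we run it $n^3$ times. Our quantities, normalized by the mass of the set, never exceed $n$. So if the expected positive part exceeds $1/n$, the search fails with probability at most $e^{-n}$. We analyze the idealized algorithm that in this case keeps sampling until it succeeds. Lemma 10 accounts for the difference.

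To *settle* a refinement, we search PROBE in each of its cells, apply any candidate of positive gain, and repeat. Each applied split has $\operatorname{Cost}<C\operatorname{Prog}$. At the end, the network of every cell is settled.

For a set $A$, let $\theta_1$ be the first position such that $f^*\le\theta_1$ holds on at least 1% of its mass. Let $\theta_2$ be the last position such that $f^*\ge\theta_2$ holds on at least 1% of its mass. The interval $[\theta_1,\theta_2]$ carries at least 98% of the mass. We call $A$ *narrow* if $\theta_2-\theta_1\le L^3|A|$.

**Lemma 8.** *If the network of $A$ is settled and $A$ is not narrow, then its test has $\mathbb E\operatorname{Exc}\ge L^{-3}\nu(A)$.*

*Proof.* We may assume $z(A)\le2\nu(A)$. For a uniformly random integer $\theta\in[\theta_1,\theta_2)$, let $\chi$ be the indicator of $f^*>\theta$. Its mean is in $[0.01,0.99]$.

Consider the weights induced by $\chi$. Arcs of the first kind contribute only at backward edges of $f^*$, and there they contribute at most the edge's cost divided by $\nu(A)$. Arcs of the second kind contribute in total, in expectation, at most
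$$\frac{|A|\,z(A)}{(\theta_2-\theta_1)\,\nu(A)}\le2L^{-3}.$$
Fix a $\theta$ that attains this bound. Lemma 7 gives $\mathbb E\operatorname{Exc}/\nu(A)\ge L^{-2}-2L^{-3}\ge L^{-3}$. ∎

Lemma 8 says nothing about narrow sets. We handle them by showing that narrow cells at one cost scale help us find small cells at the next lower scale.

Let $J=\lfloor\log_2(L^{-500}\ln n)\rfloor\le2L$ and $n_j=|U|L^{-4j}$. In round $j$, a set $W$ is *big* if $|W|>\max\{1,n_j\}$. The *profit* of a split $Q$ of $W$ is
$$C\operatorname{Prog}(Q)+2^j\sum_{B\in Q}\nu(B)\ln\frac{\max\{|W|,n_j/2\}}{\max\{|B|,n_j/2\}}-\operatorname{Cost}(Q).$$

**REFINE**$(U)$

For $j=J,J-1,\dots,1$, start with the empty refinement $S_j$ and do the following.

1. If $j<J$, form $S_j'$: apply $S_j$, then apply in each of its cells the restrictions of the splits of $S_{j+1}$, and then settle.
2. If $S_j$ or $S_j'$ is cheap, return it.
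3. For each big cell $W$ of $S_j$, let $P_W$ be its partition by $S'_j$, or into singletons if $j=J$. In the network of $W$, look for a split of positive profit among the following.
   - (a) For each choice of sign, the split $(W\setminus Y,Y)$ that minimizes $\operatorname{cost}(W\setminus Y,Y)\pm C(\mu(Y)-|Y|/|W|)$. This is a minimum cut computation.
   - (b) The snapshots $Q_W^+$ and $Q_W^-$ that Lemma 5 gives for $P_W$ and $\Delta=t$, in the network and in its reverse. We search both, reading $Q^-_W$ in reverse order.
4. If such a split is found, append it to $S_j$ and go to Step 1. Otherwise end round $j$.

If all rounds end, return as the *test* of $U$ a uniformly random one of the following $3J$ random refinements.

- For $j<J$, the refinement $F_j^0$ is $S'_j$ followed by the PROBE tests of its cells.
- For $j<J$, the refinement $F_j^\pm$ is $S_j$ followed, in each big cell $W$, by the snapshot of the walk behind $Q^\pm_W$ at a uniformly random time in $[0,t)$.
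- For $j=J$, all three refinements equal $S_J$.

**Lemma 9.** *For $|U|\ge2$, REFINE runs in polynomial time. It returns either a cheap refinement or a test $F$ with*
$$\mathbb E\operatorname{Cost}(F)\le L^{-400}\ln n\cdot\nu(U),\qquad\mathbb E\operatorname{Exc}(F)\ge L^{-5}\nu(U).$$
*The expectations are over the final sampling of $F$.*

*Proof.* Each round appends fewer than $n$ splits, so the running time is polynomial. Suppose that all rounds end. Rescale masses and costs so that $\nu(U)=1$.

*Costs.* The middle terms of the profits telescope, so
$$\operatorname{Cost}(S_j)\le C\operatorname{Prog}(S_j)+2^j\ln(2L^{4j})\le C\operatorname{Prog}(S_j)+2^jL^2 .$$
As $S_j$ is not cheap, $\operatorname{Cost}(S_j)\le2^{j+1}L^2$. Restricting a refinement to disjoint subsets does not increase its total cost. Hence $\operatorname{Cost}(S'_j)\le6\cdot2^jL^2+C\operatorname{Prog}(S'_j)$. As $S'_j$ is not cheap either, its cost and progress are both at most $12\cdot2^jL^2$. Therefore
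$$\sum_W\nu(W)H(P_W)\le\begin{cases}12\cdot2^jL^2&\text{if }j<J,\\ \ln n\le 2^{J+1}L^{500}&\text{if }j=J.\end{cases}\tag{3}$$
These bounds, together with (∗) and Lemma 7, give the claimed cost of $F$.

*Consequences of Step 3.* Fix a big cell $W$ at the end of round $j$, and work in its network. The split $(W\setminus Y,Y)$ has progress at least $\nu(W)\,|\mu(Y)-|Y|/|W||$, because $\ln(1/y)\ge1-y$. So both minima in Step 3(a) are non-negative. Integrating over level sets shows that every $\xi:W\to[0,1]$ satisfies
$$\Big|\mathbb E_\mu\xi-\frac1{|W|}\sum_{v\in W}\xi(v)\Big|\le\frac{\zeta(W)}C .\tag{4}$$

Let $\operatorname{sep}(Q)=\sum_B\mu(B)(1-|B|/|W|)$. This is the probability that $Q$ separates a sample of $\mu$ from an independent uniform vertex. Two independent samples of $\mu$ are therefore separated with probability at most $2\operatorname{sep}(Q)$. Since $W$ is big, the profit of $Q$ is at least
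$$\nu(W)\big(C\,H(Q)+2^{j-1}\operatorname{sep}(Q)-\operatorname{cost}(Q)\big).$$
Put $\gamma^\pm_W=\mathbb E\operatorname{sep}(Q_W^\pm)$. The searches found nothing, so Lemma 5 gives $2^{j-1}\gamma_W^\pm\le\varepsilon H(P_W)+2/n$. By (3),
$$\sum_W\nu(W)\gamma^\pm_W\le L^{-400}.\tag{5}$$

*Narrow cells inside $W$.* Put $r(v)=(i-\frac12)/|W|$ if $v$ is the $i$-th vertex of $W$ in $f^*$. Call a cell of $P_W$ *high* if $r\ge0.4$ on at least 98% of its mass. Call it *low* if $r\le0.6$ on at least 98% of its mass. Every singleton is high or low. So is every narrow cell of size at most $n_{j+1}<|W|/L^4$, because $r$ varies by at most $1/L$ over its interval $[\theta_1,\theta_2]$.

Assume for now that $z(W)\le2\nu(W)$, and let $\xi=\min\{r,0.4\}$. This function is non-decreasing in $f^*$ and changes by at most $1/|W|$ per position. So the weight it induces between any two vertices is at most the $f^*$-cost of the edges between them, divided by $\nu(W)$.

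At least a fifth of the vertices of $W$ have $r\le1/4$. So the uniform average of $\xi$ is at most $0.37$, and (4) gives $\mathbb E_\mu\xi\le0.371$. On a high cell, the mean of $\xi$ is at least $0.392$.

Let $\alpha$ be the total measure of the high cells. Consider the walk behind $Q_W^+$, and let $s$ be the time of that snapshot. Lemmas 3(ii) and 1(c) give
$$\mathbb E[\xi(X_0)\mathbf 1_{\Lambda\text{ high}}]\ge0.392\alpha-1/n,\qquad \mathbb E[\xi(X_s)\mathbf 1_{\Lambda\text{ high}}]\le0.371\alpha+2\gamma_W^++1/n .$$
By Lemma 4,
$$0.021\alpha\le kt\,\mathbb E[\bar\kappa(\Lambda)\mathbf 1_{\Lambda\text{ high}}]+2\gamma_W^++2/n.\tag{6}$$
Reversing all arcs and using $\min\{1-r,0.4\}$ gives the same inequality for the low cells, with $\gamma_W^-$. We may assume $kt\le0.001$.

*Summing over the rounds.* Let $b_j$ be the mass of the big cells of $S_j$, and let $e_j^0,e_j^\pm$ be the expected excesses of $F_j^0,F_j^\pm$.

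For $j=J$, the high cells or the low cells have measure at least $1/2$. The expectation in (6) is at most $\zeta(W)\le2$. So each big cell has either $z(W)>2\nu(W)$ or $\gamma_W^++\gamma_W^-\ge0.004$. By (5),
$$b_J\le e_J^0+O(L^{-400}).$$

For $j<J$, let $x_W$ be the expected Exc, divided by $\nu(W)$, of the snapshot that $F_j^+$ applies to $W$. By Lemma 4, the expectation in (6) is at most $\alpha+1/n+x_W$. Thus
$$\alpha\le50(x_W+2\gamma_W^++3/n).$$
This also holds if $z(W)>2\nu(W)$, since then $x_W\ge1$. The same bound holds for the low cells.

Every cell of $S'_j$ inside $W$ lies in a big cell of $S_{j+1}$, or is not narrow, or is high or low. Lemma 8 and (5) therefore give
$$b_j\le b_{j+1}+L^3e_j^0+50(e_j^++e_j^-)+O(L^{-400}).$$

In round $1$, a split of positive profit has $\operatorname{Cost}<(C+2)\operatorname{Prog}$. A non-empty $S_1$ would thus be cheap. So $S_1$ is empty and $b_1=1$. It follows that the $3J$ expected excesses add up to at least $L^{-3}/2$, and their average is at least $L^{-5}$. ∎

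### 5.4 An Approximation Algorithm for Directed Penalized Linear Arrangement

**IMPROVE**$(f)$

1. Define $\nu$ from $f$, and start with the single cell $V$.
2. Repeat for $\lceil L^5\rceil$ phases:
   - (a) While some non-singleton cell has no test recorded in this phase, run REFINE on it. Apply the result if it is a cheap refinement, and record it if it is a test.
   - (b) Sample and apply all recorded tests.
3. List the final cells in the order given by the splits, and order each cell as in $f$. Return the better of this arrangement and $f$.

**Lemma 10.** *IMPROVE returns an arrangement of expected cost at most $Z/2+32C\ln n\cdot OPT_{DPLA}$.*

*Proof.* Consider an edge separated by a split of a set $W$. Since $W$ occupies consecutive positions, the edge costs at most $p\,w$ if it points backward and at most $q|W|w$ if it points forward. The Cost of the split pays for this, unless the relevant capacity was truncated. In that case the Cost is at least $Z$, which bounds the cost of the output.

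An edge inside a final cell keeps its direction in $f$ and does not get longer. So the output costs at most the total Cost of all splits plus $16C\ln n\cdot m$, where $m$ is the mass of the non-singleton final cells.

The total progress is at most $\nu(V)\ln n=Z/(8C)$. Hence the cheap refinements cost at most $Z/4$. By Lemma 9, the tests have expected cost at most $\lceil L^5\rceil L^{-400}\ln n\cdot\nu(V)=o(Z)$.

To bound $m$, consider the potential $\Phi=\sum_B\min\{z(B),\nu(B)\}$ over the current cells. It starts at no more than $OPT_{DPLA}$ and never increases. In each phase, the tested cells have total mass at least $m$. Those with $z(U)>\nu(U)$ have total mass at most $OPT_{DPLA}$. In every other tested cell, the test lowers $\Phi$ by exactly its Exc, which is at least $L^{-5}\nu(U)$ in expectation. Summing over the phases gives
$$\lceil L^5\rceil L^{-5}\,(\mathbb Em-OPT_{DPLA})\le OPT_{DPLA},$$
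so $\mathbb Em\le2\,OPT_{DPLA}$.

Finally, the actual algorithm differs from the idealized one with probability at most $n^{O(1)}e^{-n}$. Its output never costs more than $Z$, so this adds only $o(Z)$ to the expectation. ∎

**Theorem 11.** *There is a randomized polynomial-time algorithm that, with probability at least $1/2$, achieves an approximation factor of $O(\log n\log\log\log n)$ for DPLA.*

*Proof.* Scale the input so that all costs are integers. Start from any arrangement, of cost $Z_0$. Apply IMPROVE $\lceil\log_2(10Z_0)\rceil$ times, stopping if the cost is ever zero. The number of calls is polynomial in the input length.

By Lemma 10, the expected final cost is at most $\frac1{10}+64C\ln n\cdot OPT_{DPLA}$. If the optimum is zero, we reach it with probability at least $0.9$. Otherwise it is at least $1$, and Markov's inequality gives a factor of $O(C\ln n)=O(\log n\log\log\log n)$. ∎

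Theorems 2 and 11 together prove the Main Theorem. Taking $q=0$ and $p=1$ gives the stated factor for the directed feedback edge set problem.
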